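# Asynchronous Optimization with Almost-Sure Proximity Constraints: Optimal Exponents under Data-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent stochastic convex optimization with pairwise constraints when each agent holds one sample, at most $\tau$ rounds old. In this setting Bedi, Koppel and Rajawat bound the constraint violation along the delivered samples by $O(T^{3/4})$. We determine what can be guaranteed for the true expected constraints when the delays may depend on past and present samples. We assume bounded multipliers, a Lipschitz objective whose noise does not affect the delays, and nonnegative bounded Lipschitz constraints with tolerance at most $1/T$. Among methods that, like theirs, evaluate a constraint only at the pair of samples currently held, the minimax value of the larger of cumulative suboptimality and cumulative violation is $\Theta(T^{1-1/(\tau+1)^2})$. Under this criterion the exponent $3/4$ is therefore optimal for $\tau=1$ and unattainable for $\tau\ge2$. For $\tau\ge2$, the optimal exponent falls to $1-1/(\tau+1)$ if each delay depends only on its own agent's samples, or if the method may reuse stored samples. With a constant tolerance, an example forces linear growth already at $\tau=1$.

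## I. Introduction

In a wireless network, a report about a channel often travels over that same channel, so its delay depends on its content. If the receiver keeps only the newest report, then a late report is lost. The delays thus select the data that an optimization method sees. This matters most for constraints that guard against rare events, such as a collision between two transmitters.

Pairwise proximity constraints were proposed in [2] as an alternative to consensus for agents with different data distributions. The saddle point method used there follows the dual regularization of [3], and has cumulative suboptimality $O(\sqrt T)$ and violation $O(T^{3/4})$. Without delays, both can be made $O(\sqrt T)$ under Slater's condition [4].

Bedi, Koppel and Rajawat [1] extend the rates of [2] to bounded delays in the sense of [5], with only the latest copy retained. They measure violation at the delayed iterates and the delivered samples, and leave open a corresponding bound for the running average. Their hypotheses bound the delays but do not make them independent of the data, although their proof treats each delivered sample as unbiased. We ask how much follows from boundedness alone. Our lower bounds do not apply to delays that are independent of the data.

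For unconstrained problems, tight bounds for fixed delays are given in [6], and [7] treats arbitrary delays that are independent of the samples. In those results the delay does not change the leading exponent of $T$. The closest work on dependent delays concerns bandits [8] and unconstrained asynchronous gradient methods [9], where the emphasis is on samples that arrive late. It is classical that samples missing because of their values can destroy identifiability [10]. We are not aware of earlier minimax rates for the selection that a bounded delay permits.

Write $m=\tau+1$. Under the assumptions of Section IV and with tolerance at most $1/T$, we prove the following rates for the larger of suboptimality and violation. The last two rows are for fixed $\tau\ge2$.

| An agent's delay may depend on | Constraints are evaluated at | Minimax rate |
|---|---|---|
| all agents' samples | the current pair | $\Theta(T^{1-1/m^2})$ |
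| its own samples | the current pair | $\Theta((T\log T)^{1-1/m})$ |
| all agents' samples | any delivered samples | $T^{1-1/m}$, up to a logarithm |

The upper bounds combine a quadratic penalty, familiar from almost-sure constraints [11], with the convexity argument of Kővári, Sós and Turán [12]. The lower bounds use the standard two-point method. The main new ingredient is an online rule that selects pairs of samples in order, sees no future sample, and cannot be blocked by fewer than $m^2$ violating pairs.

Section II states the model and Section III the algorithm. Section IV gives the rates, Section V constructs the hard instance, and Section VI concludes. The remaining proofs are in the appendices.

## II. Multi-Agent Optimization with Data-Dependent Delays

Consider a graph with $N$ agents and $M\ge1$ edges $e=(i,j)$, $i<j$. Agent $i$ chooses $x^i$ in a compact convex set $\mathcal X\subset\mathbb R^p$. For a tolerance $\gamma\ge0$, the network solves

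$$
\min_{x\in\mathcal X^N}F(x):=\sum_i\mathbb E f^i(x^i,\xi^i)
\quad\text{s.t.}\quad
H^e(x):=\mathbb E\,h^e(x^i,x^j,\theta^i,\theta^j)\le\gamma\ \text{ for all }e. \tag{1}
$$

This is the problem of [1], with separate symbols for the noise in the objective and in the constraints. We take $h^e\ge0$, so that $\gamma=0$ gives an almost-sure constraint. An example is a rescaling of $(\|x^i-x^j\|-\|\theta^i-\theta^j\|)_+$. We write $h^e(x,\vartheta)$ for the value at a sample pair $\vartheta$.

Samples $(\theta^i_t,\xi^i_t)$ are generated for $t\ge1-\tau$. In round $t\ge1$, agent $i$ holds the sample with index $[t]_i$. As in [1],

$$
t-\tau\le[t]_i\le t,\qquad [t+1]_i\ge[t]_i. \tag{2}
$$

The delays are *causal* if $[t]_i$ is a function of $\{\theta^j_s:s\le t,\ 1\le j\le N\}$ and a random seed $\zeta$. They are *local* if it is a function of $\{\theta^i_s:s\le t\}$ and $\zeta$.

A *current-pair method* is any randomized rule, possibly centralized, that chooses $x_t\in\mathcal X^N$ and then observes the indices, the delivered samples, and the entire functions $f^i(\cdot,\xi^i_{[t]_i})$ and $h^e(\cdot,\theta^i_{[t]_i},\theta^j_{[t]_j})$. It has no other access to $h^e$. The algorithm of [1] is of this type. A *replay method* also observes $h^e(\cdot,\theta^i_{[s]_i},\theta^j_{[s']_j})$ for all $s,s'\le t$.

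With $x^*$ a solution of (1), we measure

$$
S_T=\sum_{t=1}^T\mathbb E[F(x_t)-F(x^*)],\qquad
V_T=\sum_e\mathbb E\Big[\sum_{t=1}^T(H^e(x_t)-\gamma)\Big]_+,
$$

and put $R_T=\max\{S_T,V_T\}$.

**Remark 1.** By convexity, $R_T/T$ bounds the expected suboptimality and violation of the running average $T^{-1}\sum_tx_t$. All our hard instances are linear in $x$, so the lower bounds apply to the running average too.

## III. Asynchronous Method with Memoryless Multipliers

The dual update of [1] discounts the old multiplier and adds a multiple of the observed constraint value. We discard the old multiplier altogether and use separate step sizes for the objective and the constraints. The result is a delayed subgradient method for a quadratic penalty.

Put $x_s=x_1$ for $s\le1$, and let $y_t=(x^1_{[t]_1},\dots,x^N_{[t]_N})$ be the delayed iterate.

**Algorithm 1.** Fix $x_1\in\mathcal X^N$, $\eta>0$ and $\rho=1/(6mN)$. In each round $t$:

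1. Each edge $e=(i,j)$ takes $\vartheta^e_t=(\theta^i_{[t]_i},\theta^j_{[t]_j})$ and sets $\lambda^e_t=h^e(y_t,\vartheta^e_t)$.
2. Each agent updates

$$
x^i_{t+1}=\mathcal P_{\mathcal X}\Big[x^i_t-\eta\nabla f^i(y^i_t,\xi^i_{[t]_i})-\rho\sum_{e\ni i}\lambda^e_t\,\nabla_{x^i}h^e(y_t,\vartheta^e_t)\Big].
$$

Here $\mathcal P_{\mathcal X}$ is the Euclidean projection. The method is decentralized and uses only the delayed values and gradients observed in [1].

The *staggered variant* instead takes $\vartheta^e_t=(\theta^i_{[t-m]_i},\theta^j_{[t]_j})$ for $t>m$. It is a replay method that stores $m$ extra samples per agent. The extra staleness forces the first sample to be selected before any candidate for the second exists.

## IV. Optimal Rates in Expectation

We work under the following conditions.

**Assumption 1** (Sampling). The variables $\theta^i_t$, $\xi^i_t$ and $\zeta$ are mutually independent. The laws of $\theta^i_t$ and $\xi^i_t$ do not depend on $t$.

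**Assumption 2** (Bounded convex data). The diameter of $\mathcal X$ is at most one. Each $f^i$ and $h^e$ is convex in the decision variables, with measurable subgradients of norm at most one. Each $f^i$ is integrable, and $0\le h^e\le1$.

**Assumption 3** (Multipliers). For a known $\Lambda\ge1$, there are $\lambda_*^e\in[0,\Lambda]$ such that $F(x)+\sum_e\lambda^e_*(H^e(x)-\gamma)\ge F(x^*)$ on $\mathcal X^N$.

**Assumption 4** (Delays). The delays are causal and satisfy (2) with $\tau\ge1$.

Assumption 3 quantifies the saddle point hypothesis of [1]. Assumption 2 is stronger than the moment bounds used there, and Remark 2 shows that the difference matters. Assumption 4 keeps the delays independent of the objective noise, which Theorem 3 shows cannot simply be dropped. Throughout, $C$ denotes a constant depending only on $N$ and $\Lambda$.

The first lemma controls the violation that the algorithm observes.

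**Lemma 1.** Let $D=\sum_{t\le T}\sum_e\mathbb E(\lambda_t^e)^2$. Under Assumptions 1–4, both variants of Algorithm 1 satisfy

$$
\eta S_T+\frac\rho2D\le K:=\frac N2+4mN\eta^2T+\rho Mm^2\gamma T. \tag{3}
$$

*Proof.* See Appendix A.

The second lemma limits how much true violation the delays can conceal. We distinguish two cases.

- **(a)** Algorithm 1 with causal delays. Put $\kappa=m^2$ and $\omega(\varepsilon)=\min\{1,\varepsilon\}$.
- **(b)** $\tau\ge2$, and either Algorithm 1 with local delays or the staggered variant with causal delays. Put $\kappa=m$ and $\omega(\varepsilon)=\int_0^1\min\{1,\varepsilon/v\}\,dv$, which equals $\varepsilon(1+\log(1/\varepsilon))$ for $\varepsilon\le1$.

**Lemma 2.** Under Assumptions 1–4, in either case, for every edge $e$, every $s\ge1$ and every $\varepsilon>0$,

$$
\mathbb EH^e(x_s)\le2\omega(\varepsilon)+\tfrac12\varepsilon^{1-\kappa}\,\mathbb E\big[h^e(x_s,\vartheta^e_{s+2m})^2\big]. \tag{4}
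$$

*Proof.* See Appendix B.

The power $m^2$ appears because a violation must be delivered when all $m^2$ candidate pairs violate. For a matching lower bound, fewer violating pairs must never force a delivery. The difficulty is the ordering in (2): taking a newer sample discards older ones, which might have formed good pairs with samples not yet generated.

Call a pair of sample indices a *cell*, and let $W_t=\{t-\tau,\dots,t\}^2$.

**Lemma 3.** Let each cell be marked good or bad. There is a deterministic rule that, in each round $t\ge1$, uses only its past choices and the marks in $W_t$, and either halts or selects a good cell $p_t\in W_t$. The selected cells are nondecreasing in both coordinates. If the rule halts in round $t$, then $W_1\cup\dots\cup W_t$ has at least $m^2$ bad cells in $(t-3m,t]^2$.

*Proof.* See Section V-B and Appendix C.

These lemmas give the main result.

**Theorem 1.** Let $T\ge1$, $\tau\ge1$ and $\gamma\ge0$.

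(i) For every current-pair method there are an instance and delays satisfying Assumptions 1–4, with $p=1$ and $\Lambda=1$, such that

$$
R_T\ge\frac1{140}\,T^{1-1/m^2}-\frac{\gamma T}2 .
$$

The instance satisfies Slater's condition if $\gamma>0$.

(ii) Under Assumptions 1–4, Algorithm 1 with the step size given in Appendix D satisfies

$$
R_T\le C\,T\,(\gamma+1/T)^{1/m^2}.
$$

Hence, for $\gamma\le1/T$ and $T\ge10^3$, the minimax value of $R_T$ over current-pair methods is $\Theta(T^{1-1/(\tau+1)^2})$, with constants independent of $\tau$ and of the dimension.

*Proof.* See Appendix D.

The exponents for $\tau=1,2,3$ are $3/4$, $8/9$ and $15/16$. Thus for $\tau\ge2$, no current-pair method achieves the two rates of [1] uniformly once violation refers to the constraints of (1). Part (ii) bounds the larger of the two errors. We do not claim that $S_T=O(\sqrt T)$ holds at the same time.

The square in the exponent requires both jointly determined delays and the restriction to the current pair.

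**Theorem 2.** Let Assumptions 1–4 hold, with $\tau\ge2$, $T\ge3$ and $\gamma\le1/T$.

(i) For local delays, the minimax value of $R_T$ over current-pair methods lies between $\frac1{16m}(T\log T)^{1-1/m}-\frac12$ and $Cm^2(T\log T)^{1-1/m}$. Algorithm 1 attains the upper bound.

(ii) For causal delays, the minimax value over replay methods lies between $\frac16T^{1-1/m}-\frac12$ and $Cm^2(T\log T)^{1-1/m}$. The staggered variant attains the upper bound.

*Proof.* See Appendix D.

Our last result explains the restrictions on the tolerance and on the objective noise.

**Theorem 3.** Let $\tau\ge1$ and $\gamma=2/5$. There are two fixed instances with local delays, satisfying Assumptions 1–4 and Slater's condition, such that for every $T$, every replay method has $R_T\ge T/10$ on one of them. If the delays may instead depend on $\xi$, there are two unconstrained instances on one of which $S_T\ge T/10$.

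*Proof.* See Appendix E.

In particular, the suboptimality bound of [1] needs some hypothesis on the delays beyond boundedness.

## V. Hiding Interference through Delay

### A. Problem formulation

Two adjacent transmitters choose powers $x^1,x^2\in[0,1]$, with mean $z=(x^1+x^2)/2$. They collide when $(\theta^1,\theta^2)$ lies in a set $A$ of probability $q$. An unknown bit $\chi$ determines whether a collision causes interference:

$$
f^i(x^i)=-qx^i/2\quad(i=1,2),\qquad h^{(1,2)}(x,\vartheta)=\chi\,z\,\mathbf 1_A(\vartheta). \tag{5}
$$

All other functions in the network vanish, and all other agents have no delay. Thus $F=-qz$ and $H^{(1,2)}=\chi qz$. For $\gamma<q$, Assumption 3 holds with multiplier $\chi$. The point $x=0$ is strictly feasible if $\gamma>0$.

Use the same samples, delays and internal randomness for both values of $\chi$. Let $E$ be the event that no pair at which the method observes $h^{(1,2)}$ by round $T$ lies in $A$. On $E$ the two runs have the same iterates. Since $0\le z_t\le1$,

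$$
S_T^{\chi=0}\ge q\,\mathbb E\Big[\mathbf 1_E\sum_t(1-z_t)\Big],\qquad
V_T^{\chi=1}\ge q\,\mathbb E\Big[\mathbf 1_E\sum_tz_t\Big]-\gamma T .
$$

Adding these shows that if $\Pr(E)\ge1/2$, then for one value of $\chi$,

$$
R_T\ge qT/4-\gamma T/2. \tag{6}
$$

For $\gamma\ge q$ this bound is trivial. It holds even if the method knows $F$, the sample laws and the delay rule. On $E$, the delayed violation measured in [1] is zero.

### B. The delay rule

Call a cell $(a,b)$ bad if $(\theta^1_a,\theta^2_b)\in A$, and good otherwise. Its *level* is $\min\{a,b\}$. It is on the *upper* side if $a\le b$ and on the *lower* side if $b\le a$, so diagonal cells are on both sides. Put $u_t=t-\tau$.

The rule keeps a position $p_t=(p^1_t,p^2_t)$ and a current side. It starts from $p_0=(-\tau,-\tau)$ on the upper side. If $p_{t-1}\in W_t$, it sets $p_t=p_{t-1}$.

Otherwise $p_{t-1}$ has level $u_t-1$, and we call $t$ a *decision time*. A cell is then *available* if it lies in $W_t$ and is coordinatewise at least $p_{t-1}$. Put

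$$
d_t=\big(\max\{p^1_{t-1},p^2_{t-1}\}-u_t\big)_+<m .
$$

If the current side is upper, the available cells are those of $W_t$ with $b\ge u_t+d_t$. If it is lower, they are those with $a\ge u_t+d_t$.

**Algorithm 2** (at a decision time $t$).

1. Let $\alpha_t$ and $\alpha'_t$ be the largest levels of good available cells on the current side and on the other side, respectively. Use $u_t-1$ if there is no such cell.
2. Change sides if $\alpha'_t>\alpha_t+d_t$.
3. Among the good available cells on the resulting side, move to one whose larger coordinate is smallest, breaking ties by smallest level. If there is none, halt.

We set $([t]_1,[t]_2)=p_t$ until the rule halts, and use zero delay from then on. These delays are causal and satisfy (2).

**Remark 2.** Multiplying all functions in (5) by $q^{-1/2}$ keeps the second moments of the constraint and its gradient at most one, and replaces $q$ by $\sqrt q$ in (6). With the set $A$ used for Theorem 1(i), this gives $R_T\ge T^{1-1/(2m^2)}/24-\gamma T/2$ under the moment assumptions of [1]. So those assumptions cannot replace Assumption 2 in Theorem 1(ii).

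## VI. Conclusion

When late samples are overwritten, a bounded delay that depends on the data changes the exponent of the achievable rate. For bounded almost-sure pairwise constraints and current-pair methods, the optimal exponent is $1-1/(\tau+1)^2$, and a decentralized method with memoryless multipliers attains it. For $\tau\ge2$, deliberately using an older sample at one end of each edge lowers it to $1-1/(\tau+1)$. We have not determined the exponent for constraints that couple three or more agents, since Lemma 3 is specific to two coordinates.

## Appendix A: Proof of Lemma 1

Write the stacked update as $x_{t+1}=\mathcal P_{\mathcal X^N}[x_t-v_t]$, with $v_t=0$ for $t\le0$. Let $U=\sum_{t\le T}\mathbb E\|v_t\|^2$. Each agent has fewer than $N$ neighbors, so the Cauchy–Schwarz inequality at each agent gives

$$
U\le2N\eta^2T+2N\rho^2D. \tag{7}
$$

The vectors $x_t-y_t$ and $y_t-x_{t-2m}$ are sums of increments $x_{r+1}-x_r$ with some blocks set to zero. Hence

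$$
\|x_t-y_t\|\le\sum_{r=t-\tau}^{t-1}\|v_r\|,\qquad
\|y_t-x_{t-2m}\|\le\sum_{r=t-2m}^{t-1}\|v_r\|. \tag{8}
$$

Nonexpansiveness of the projection gives

$$
2\langle v_t,x_t-x^*\rangle\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2+\|v_t\|^2 .
$$

Sum over $t$, and use (8) with $2\|v_t\|\|v_r\|\le\|v_t\|^2+\|v_r\|^2$. This yields

$$
\sum_{t\le T}\mathbb E\langle v_t,y_t-x^*\rangle\le N/2+mU. \tag{9}
$$

We bound the left side from below. For each $s$, the variable $\xi^i_s$ is independent of the pair $(x_s,\mathbf 1\{[t]_i=s\})$. By convexity, the objective part of $v_t$ therefore contributes at least $\eta\sum_t\mathbb E[F(y_t)-F(x^*)]$. Since $F$ is $\sqrt N$-Lipschitz, (8) shows that this is at least

$$
\eta S_T-\tau\sum_{r\le T}\eta\sqrt N\,\mathbb E\|v_r\|\ \ge\ \eta S_T-\tfrac m2(N\eta^2T+U).
$$

For the constraint part, convexity and $0\le\lambda^e_t\le1$ give

$$
\lambda^e_t\langle\nabla h^e(y_t,\vartheta^e_t),y_t-x^*\rangle\ge(\lambda^e_t)^2-h^e(x^*,\vartheta^e_t).
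$$

The pair $\vartheta^e_t$ is one of $m^2$ pairs with fixed indices. At each of them, $h^e(x^*,\cdot)$ is nonnegative with mean at most $\gamma$. Thus $\mathbb Eh^e(x^*,\vartheta^e_t)\le m^2\gamma$, and (9) gives

$$
\eta S_T+\rho D\le\tfrac N2+\tfrac{3m}2U+\tfrac m2N\eta^2T+\rho Mm^2\gamma T .
$$

Now insert (7) and use $3mN\rho^2=\rho/2$. ∎

## Appendix B: Proof of Lemma 2

Let $e=(i,j)$ and $t=s+2m$. Condition on the $\sigma$-field $\mathcal F_s$ generated by $\zeta$, all the $\xi$'s, and all $\theta^k_r$ with $r\le s$. This fixes $x_s$.

Each entry of $\vartheta^e_t$ is selected from a window of $m$ samples with indices greater than $s$. These $2m$ samples are independent of each other and of $\mathcal F_s$. Let $P$ be the law of $(\theta^i,\theta^j)$, and let $Q$ be the conditional law of $\vartheta^e_t$. We first prove that for every measurable set $A$ and every $\varepsilon>0$,

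$$
P(A)\le\omega(\varepsilon)+\varepsilon^{1-\kappa}Q(A). \tag{10}
$$

We use the inequality

$$
w\le\min\{1,c\}+c^{1-\kappa}w^\kappa\qquad(0\le w\le1,\ c>0), \tag{11}
$$

which follows by considering $w\le c$ and $w>c$ separately. Put $\psi(\theta)=\Pr\{(\theta,\theta^j)\in A\}$.

*Case (a).* The selected pair lies in $A$ whenever all $m^2$ pairs do. Let $\phi$ be the conditional probability, given agent $j$'s window, that a fresh $\theta^i$ forms a pair in $A$ with every sample of that window. Then $\mathbb E\phi=\mathbb E\psi^m$. Two applications of Jensen's inequality give

$$
Q(A)\ge\mathbb E\phi^m\ge(\mathbb E\psi^m)^m\ge P(A)^{m^2}.
$$

Now (10) follows from (11) with $c=\varepsilon$.

*Case (b).* Agent $j$'s window is independent of $\mathcal F_s$ and agent $i$'s selected sample taken together. For local delays, this holds because that sample depends only on agent $i$'s stream and $\zeta$. For the staggered variant, it holds because that sample is $\mathcal F_{t-m}$-measurable.

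Hence $Q(A)$ is at least the conditional mean of $\psi^m$ at agent $i$'s selected sample. This is at least the mean of the minimum of $\psi^m$ over agent $i$'s window. With $G(v)=\Pr\{\psi(\theta^i)>v\}$, we obtain

$$
Q(A)\ge\int_0^1mv^{m-1}G(v)^m\,dv,\qquad P(A)=\int_0^1G(v)\,dv .
$$

Apply (11) with $w=G(v)$ and $c=\varepsilon/v$, and integrate to obtain (10).

To finish, apply (10) to $A_u=\{h^e(x_s,\cdot)>u\}$ with $\varepsilon u^{-1/(\kappa-1)}$ in place of $\varepsilon$. Since $\omega(c\varepsilon)\le c\,\omega(\varepsilon)$ for $c\ge1$,

$$
H^e(x_s)=\int_0^1P(A_u)\,du\le\omega(\varepsilon)\int_0^1u^{-1/(\kappa-1)}du+\varepsilon^{1-\kappa}\int_0^1u\,Q(A_u)\,du .
$$

The first integral on the right is at most $2$ because $\kappa\ge3$. The second is half the second moment of $h^e(x_s,\cdot)$ under $Q$. Taking expectations gives (4). ∎

## Appendix C: Proof of Lemma 3

The rule halts only if no good cell is available. Indeed, a change of side implies that the new side has a good available cell. If only the other side has one, its level is at least $u_t+d_t>\alpha_t+d_t$, so the side changes.

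Suppose the rule halts at $t^*$. If $t^*=1$, all $m^2$ cells of $W_1$ are available, and hence bad. Let $t^*>1$ and put $L=t^*-m$, so that $W_{t^*}=\{L+1,\dots,t^*\}^2$. We find as many bad cells outside $W_{t^*}$ as there are good cells inside it.

The argument does not use which side is the initial one, so by symmetry we take the final side to be upper. Let $t_0<t^*$ be the last time the side changed, or $t_0=1$ if it never did. Write $u=u_{t_0}$ and $d=d_{t_0}$, and note that $d_1=0$. Then:

- $p^2_{t_0-1}=u-1$, and the cells available at $t_0$ are those of $W_{t_0}$ with first coordinate at least $u+d$;
- for $t_0\le t<t^*$, the cell $p_t$ is upper and $u+d\le p^1_t\le p^1_{t^*-1}=L$.

**Step 1.** *At each decision time in $[t_0,t^*]$, every good available upper cell has level at most $L$.*

At $t^*$ there is no good available cell. Suppose that at an earlier decision time $t\ge t_0$, a good available upper cell has level above $L$. Its first coordinate exceeds $p^1_t$, and its second is at least $p^2_t$ by the choice of $p_t$. It stays in the window through $t^*$, so it is available at the next decision time. By induction it is available at $t^*$, a contradiction.

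Let $\mu\in[u+d,L]$ be the largest level of a good available upper cell at $t_0$. The test for changing sides at $t_0$ gives:

$(\ast)$ Every good lower cell available at $t_0$ has level at most $\mu$. If $d\ge1$, the side changed at $t_0$, so this level is less than $\mu-d$.

**Step 2.** *For $L<a\le t^*$, let $g(a)$ count the good cells of $W_{t^*}$ with first coordinate $a$. Then $g(a)=0$ if $a\le t_0$, and otherwise*

$$
g(a)\le\min\{\,p^2_{a-1}-p^1_{a-1},\ a-L-1\,\}. \tag{12}
$$

Let $(a,b)\in W_{t^*}$ be good, and let $t\le t^*$ be the first decision time that is at least $\max\{a,b,t_0\}$. The cell lies in $W_t$. If $t=t_0$, it is available because $a>L\ge u+d$. Its level exceeds $L$, which contradicts Step 1 or $(\ast)$.

So $t>t_0$, $\max\{a,b\}>t_0$, and $p_{t-1}=p_{\max\{a,b\}-1}$. If $a\le b$, then $p^2_{t-1}<b$ and $p^1_{t-1}\le L<a$. The cell would be available, contrary to Step 1. Hence $L<b<a$, $a>t_0$, and $p_{t-1}=p_{a-1}$.

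If the cell is unavailable at $t$, then $b<u_t+d_t\le L+1+d_t$. If it is available, then $t<t^*$ and the side does not change at $t$, so $b\le\alpha'_t\le\alpha_t+d_t\le L+d_t$. In both cases $L<b\le L+d_t$. Since $d_t\le p^2_{a-1}-p^1_{a-1}$, this proves (12).

**Step 3.** *If $a>t_0+d$, there are at least $g(a)$ bad upper cells with first coordinate $c=a-m$.*

We have $c=u_{a-1}\le p^1_{a-1}$ and $c\ge u+d$. By (12), it suffices to show that $(c,b)$ is bad whenever $c\le b<p^2_{a-1}$.

Let $r\le a-1$ be the first time with $p^2_r>b$. It is a decision time, and $r\ge t_0$ because $p^2_{t_0-1}=u-1<b$. The cell $(c,b)$ lies in $W_r$, since $u_r\le c\le b<r$.

We have $b\ge p^2_{r-1}$ by the choice of $r$. We also have $c\ge p^1_{r-1}$. For $r=t_0$ this follows from $c\ge u+d$, and for $r>t_0$ from $p^1_{r-1}=u_r-1$. Thus $(c,b)$ is an available upper cell at time $r$ whose second coordinate is smaller than that of the selected cell. It must be bad.

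**Step 4.** *If $a=t_0+j$ with $1\le j\le d$, there are at least $g(a)$ bad off-diagonal lower cells with second coordinate $\mu-j$.*

The cell $p_{t_0}$ has level at least $u+d$, so it is still held at time $a-1$. By (12), $g(a)\le t_0-u-d$ and $g(a)\le t_0+j-L-1$. Consider the cells

$$
(t_0+1-k,\ \mu-j),\qquad1\le k\le g(a).
$$

Their first coordinates are at most $t_0$. They exceed $u+d$ by the first bound on $g(a)$, and exceed $L-j\ge\mu-j$ by the second. Also $\mu-j\ge u$. So these are off-diagonal lower cells available at $t_0$, with level at least $\mu-d$. By $(\ast)$ they are bad.

**Counting.** The cells of Step 3 are upper, and different values of $a$ give different first coordinates. The cells of Step 4 are not upper, and different values of $a$ give different second coordinates. All these cells have level at most $L$, so none lies in $W_{t^*}$. Together with the $m^2-\sum_ag(a)$ bad cells of $W_{t^*}$, they give at least $m^2$ bad cells.

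Each of them lies in some $W_r$ with $1\le r\le t^*$. The coordinates in Step 3 exceed $t^*-2m$. Step 4 is used only if $t_0+d>L$, and then its coordinates are at least $u>t^*-3m$. ∎

## Appendix D: Proofs of Theorems 1 and 2

**Upper bounds.** Fix $\varepsilon\in(0,1]$, put $B=\varepsilon^{1-\kappa}\ge1$, and choose

$$
\eta=\frac{\rho}{6M\Lambda B}.
$$

Let $Z=\sum_{t\le T}\sum_e\mathbb EH^e(x_t)$. Then $V_T\le Z$, and Assumption 3 gives $S_T\ge-\Lambda Z$.

For $t=s+2m\le T$ we have $h^e(x_s,\vartheta^e_t)\le\lambda^e_t+\|y_t-x_s\|$. By (8) and (7),

$$
\sum_{s=1}^{T-2m}\sum_e\mathbb E\big[h^e(x_s,\vartheta^e_{s+2m})^2\big]\le2D+8Mm^2U\le3MD+16MNm^2\eta^2T .
$$

Sum (4) over these $s$ and all edges, and bound each remaining round by $M$. Since $8MNBm^2\eta^2\le1/B$, we get

$$
Z\le2mM+2MT\omega(\varepsilon)+\tfrac32MBD+T/B .
$$

Lemma 1 gives $S_T\le K/\eta$ and $D\le(2/\rho)(K+\eta\Lambda Z)$. By the choice of $\eta$, the latter implies $\frac32MBD\le K/(2\Lambda\eta)+Z/2$. Moreover,

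$$
\frac K\eta=18mN^2M\Lambda B+\frac{T}{9M\Lambda B}+6M^2\Lambda m^2B\gamma T .
$$

Since $1/B\le\varepsilon\le\omega(\varepsilon)$ and $M\le N^2$, we conclude that

$$
R_T\le C\big[T\omega(\varepsilon)+m^2(1+\gamma T)\,\varepsilon^{1-\kappa}\big]. \tag{13}
$$

For Theorem 1(ii) we have $\kappa=m^2$. If $\kappa(\gamma+1/T)\le1$, take $\varepsilon=[\kappa(\gamma+1/T)]^{1/\kappa}$. Both terms in the bracket equal $T\varepsilon$, and $\kappa^{1/\kappa}\le3/2$. Otherwise $(\gamma+1/T)^{1/\kappa}\ge2/3$, and the bound $R_T\le(N+M)T$, valid for any step size, suffices.

For Theorem 2 we have $\kappa=m$. Take $\varepsilon=(T\log T)^{-1/m}$, so that $\omega(\varepsilon)\le2\varepsilon\log T$. Then (13) gives both upper bounds.

**Lower bound in Theorem 1.** Put $q=T^{-1/m^2}/35$ and $n=2(T+\tau)^2$. Let $\theta^1$ be a uniformly random subchannel in $\{1,\dots,n\}$. Let $\theta^2$ be a random set that contains each subchannel independently with probability $q$. Take $A=\{\theta^1\in\theta^2\}$, which has probability $q$, and use the delays of Section V-B.

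With probability at least $3/4$, the subchannels $\theta^1_{1-\tau},\dots,\theta^1_T$ are distinct. Given any such sequence, the cells with coordinates in $[1-\tau,T]$ are bad independently, each with probability $q$. By Lemma 3 and a union bound, the conditional probability of halting by round $T$ is at most

$$
T\binom{9m^2}{m^2}q^{m^2}\le\Big(\frac{9\exp(1)}{35}\Big)^{m^2}\le0.7^4<\frac14 .
$$

Hence $\Pr(E)\ge1/2$, and (6) gives the claim.

**Lower bounds in Theorem 2.** Let $\theta^1$ and $\theta^2$ be uniform on $[0,1]$. Let $[t]_i$ be the index of the largest sample of agent $i$ in $[t-\tau,t]$, with ties resolved toward the latest. These delays are local. They satisfy (2), because the maximizer over a sliding window never moves backward. In each round, the $m$-th powers of the two delivered samples are independent and uniform.

For (i), take $A=\{\theta^1\theta^2\le\varepsilon\}$ with $\varepsilon^m=1/(12T\log T)$. Then

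$$
q=\varepsilon\Big(1+\log\frac1\varepsilon\Big)\ge\frac{\varepsilon\log T}m,
\qquad\text{so}\qquad qT\ge\frac{(T\log T)^{1-1/m}}{4m}.
$$

A union bound over the rounds gives

$$
\Pr(E^c)\le T\varepsilon^m\big(1+\log\varepsilon^{-m}\big)\le\frac{3+\log12}{12}<\frac12 ,
$$

and (6) applies.

For (ii), take $A=\{\theta^1\le q\}$ with $q=(2T)^{-1/m}$. With probability at least $1-Tq^m=1/2$, every delivered sample of agent 1 exceeds $q$. Then no pair formed from delivered samples lies in $A$, so (6) applies to replay methods. Finally, $qT/4\ge T^{1-1/m}/6$. ∎

## Appendix E: Proof of Theorem 3

Let agent 1 observe independent bits with law $P$, where $P(1)$ is $2/5$ in one instance and $3/5$ in the other. The other agents' samples are constant. Put $P'(b)=2P(b)-1/2$, which is also a law on $\{0,1\}$. We construct delays of at most one round under which the observations have the same law in both instances.

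If $[t-1]_1=t-1$, keep that sample in round $t$. Otherwise, and also at $t=1$, choose between the older bit $a=\theta^1_{t-1}$ and the newer bit $b=\theta^1_t$. Set $\pi=P'$ if the previous choice took the older bit, and $\pi=P$ otherwise. Take the older bit with probability

$$
\frac{P'(b)}{4\,\pi(a)\,P(b)} .
$$

This is at most one, because $P'(b)/P(b)\le7/6$ and $4\pi(a)\ge6/5$.

We claim that at each choice, given the observed history, $a$ has law $\pi$. This holds at $t=1$. It also holds after a newer bit was taken, because the next choice then involves two unexamined bits.

Suppose the claim holds at the present choice. Since $b$ is fresh, the probability of drawing $(a,b)$ and taking the older bit is $P'(b)/4$. Each outcome "older, with value $a$" therefore has probability $1/4$ and leaves $b$ with law $P'$. This proves the claim by induction. Each outcome "newer, with value $b$" has probability $P(b)-P'(b)/2=1/4$. So the observed outcomes are independent and uniform on four possibilities, for either $P$.

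Take $\mathcal X=[0,1]$, $z=(x^1+x^2)/2$, $F=-3z/5$ and $h^{(1,2)}=\theta^1z$, with all other functions zero. The point $x=0$ is strictly feasible, and the iterates of any replay method have the same law in both instances.

- If $P(1)=2/5$, the multiplier is $0$ and $S_T=\frac35\sum_t\mathbb E(1-z_t)$.
- If $P(1)=3/5$, the multiplier is $1$ and $V_T\ge\frac35\sum_t\mathbb Ez_t-\frac25T$.

These two quantities sum to at least $T/5$, which proves the first claim.

For the second, apply the same delay rule to bits $\xi^1_t$, and take $f^1=(2\xi^1-1)x^1$. Then $F=\pm x^1/5$, and the two values of $S_T$ sum to $T/5$. ∎

## References

[1] A. S. Bedi, A. Koppel, and K. Rajawat, "Asynchronous decentralized stochastic optimization in heterogeneous networks," arXiv:1707.05816, 2017.

[2] A. Koppel, B. M. Sadler, and A. Ribeiro, "Proximity without consensus in online multiagent optimization," *IEEE Trans. Signal Process.*, vol. 65, 2017.

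[3] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[4] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," *NeurIPS*, 2017.

[5] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[6] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," arXiv:1805.10222, 2018.

[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638, 2022.

[8] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour, "Stochastic multi-armed bandits with unrestricted delay distributions," *ICML*, 2021.

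[9] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.

[10] C. F. Manski, *Partial Identification of Probability Distributions*. Springer, 2003.

[11] O. Fercoq, A. Alacaoglu, I. Necoara, and V. Cevher, "Almost surely constrained convex optimization," *ICML*, 2019.

[12] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.
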